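# The Donsker–Varadhan Gap of Quantum Relative Entropy: A Dimension-Free Approximation and Exact Asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural estimators of mutual information maximize the Donsker–Varadhan functional. For quantum states the maximum is the measured relative entropy $D_M$, which can fall short of the quantum relative entropy $D$. We study this shortfall for finite-dimensional states with $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$. First, we show that in every dimension $D_M(\rho\|\sigma)$ is within 6 nats of $D(\bar\rho\|\sigma)$, where $\bar\rho$ is the average of $\sigma^{it}\rho\sigma^{-it}$ over a logistic random time. Second, for every fixed noncommuting pair we prove
$$nD(\rho\|\sigma)-D_M(\rho^{\otimes n}\|\sigma^{\otimes n})=\tfrac12\log n+C(\rho,\sigma)+o(1)$$
with an explicit constant. This gives the second- and third-order terms of the Hiai–Petz theorem. Third, we express $D(\rho\|\sigma)$, and hence quantum mutual information, as a limit of Donsker–Varadhan values minus constants independent of $\rho$ and $\sigma$. These values involve one copy of each state and a growing number of copies of a fixed pair of qutrit states.

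## I. Introduction

Quantum mutual information measures the total correlation in a bipartite state. It is the relative entropy $D(\rho\|\sigma)$ between $\rho=\rho^{AB}$ and $\sigma=\rho^A\otimes\rho^B$. Classically, the Donsker–Varadhan representation [1] writes a relative entropy as the maximum of a functional in which both distributions enter only through expectation values. Mutual information neural estimation [2] is built on this property.

Shin, Lee, and Jeong [3] proposed a quantum version of that method. Their quantum Donsker–Varadhan representation concerns the von Neumann entropy, and they assemble the mutual information from separately estimated entropies. The direct quantum transcription of the classical formula is
$$\sup_{F=F^\dagger}\left\{\operatorname{Tr}\rho F-\log\operatorname{Tr}\sigma e^{F}\right\}.\tag{1}$$
It also underlies quantum neural estimators [4, 5], but its value is the measured relative entropy $D_M(\rho\|\sigma)$ [6, 7]. For full-rank noncommuting states, this is strictly smaller than $D(\rho\|\sigma)$ [7]. We ask how much is lost, and what the lost quantity is.

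Hiai and Petz [8] proved that the loss per copy vanishes when $n$ copies are measured jointly. Their argument and that of Hayashi [9] bound the total loss by $O(d\log n)$ in dimension $d$. Grouping nearby eigenvalues of $\sigma^{\otimes n}$, as in Tomamichel and Hayashi [10], gives $\log n+O(1)$. Using the entropy of the groups in place of their number readily improves this to $\frac12\log n+O(1)$. Each of these bounds comes from a particular measurement. We are not aware of an earlier proof that the loss of the *best* measurement is unbounded. See Ref. [11] for a recent review of quantum relative entropies.

We identify the loss. Let
$$\rho_t=\sigma^{it}\rho\,\sigma^{-it},\qquad \bar\rho=\int_{\mathbb R}\beta(t)\rho_t\,dt,\qquad \beta(t)=\frac{\pi}{2\cosh^2\pi t}.\tag{2}$$
For all finite-dimensional states with $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$, we prove
$$\left|D_M(\rho\|\sigma)-D(\bar\rho\|\sigma)\right|\le 6 .$$
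Thus, up to a universal constant, $D-D_M$ is the Holevo information that $\rho_t$ carries about the time $t$. The error tends to zero along any sequence of pairs for which $t$ can be consistently estimated. For a fixed noncommuting pair, this leads to
$$nD(\rho\|\sigma)-D_M(\rho^{\otimes n}\|\sigma^{\otimes n})=\frac12\log\frac{nJ}{2\pi e}+H_T+o(1).$$
Here $J$ is a geometric mean of quantum Fisher informations, and $H_T$ is the entropy of $\beta$ modulo the period of $\rho_t$. The coefficient $\frac12$ depends on neither the states nor the dimension. We also show that an auxiliary clock can absorb the loss, which gives a Donsker–Varadhan formula for $D$ itself.

Section II fixes the notation. Section III compares $D_M(\rho\|\sigma)$ with $D(\bar\rho\|\sigma)$. Section IV derives the expansion and the clock formula. Section V evaluates examples, including mutual information, and Sec. VI lists open questions. Two lemmas are proved in the Appendix.

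**Note on related work.** Refined asymptotics are known for binary hypothesis testing [10, 12, 13]. There the measurement may depend on the error level, whereas $D_M$ requires one measurement for the whole likelihood ratio. The density $\beta$ occurs, after rescaling, in multivariate trace inequalities and universal recovery maps [14, 15]. The logarithmic growth of Holevo information in Proposition 2 has precedents in the Clarke–Barron formula [16], in Hayashi's quantum version [17], and in the relative entropy of frameness [18]. Our main new steps are an upper bound valid for every measurement and a measurement that asymptotically attains it.

## II. Preliminaries

### A. Relative Entropy and Mutual Information

Logarithms are natural, and the states under comparison are finite-dimensional. We assume $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$ and restrict to the latter space, so that $\sigma>0$. The operator $\rho$ always has unit trace, but we allow $\sigma$ to be unnormalized. We write
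$$S(\rho)=-\operatorname{Tr}\rho\log\rho,\qquad D(\rho\|\sigma)=-S(\rho)-\operatorname{Tr}\rho\log\sigma,$$
and $I(A:B)=D(\rho^{AB}\|\rho^A\otimes\rho^B)$.

We use data processing, the operator monotonicity of $\log x$ and of $x^a$ for $0\le a\le1$, and the operator concavity of $\log x$. We also use Klein's inequality $D(\rho\|\sigma)\ge-\log\operatorname{Tr}\sigma$ and the Powers–Størmer inequality $\|X^{1/2}-Y^{1/2}\|_2^2\le\|X-Y\|_1$ for $X,Y\ge0$.

### B. Donsker–Varadhan Representation

The measured relative entropy $D_M(\rho\|\sigma)$ is the supremum, over all measurements, of the classical relative entropy of the outcome distributions. Berta, Fawzi, and Tomamichel [7] proved that
$$D_M(\rho\|\sigma)=\sup_{\omega>0}\left\{\operatorname{Tr}\rho\log\omega-\log\operatorname{Tr}\sigma\omega\right\},\tag{3}$$
which is Eq. (1) with $\omega=e^F$.

### C. Modular Average

Put $L=-\log\sigma$, so that $\rho_t=e^{-itL}\rho e^{itL}$. The logistic density $\beta$ has variance $1/12$, differential entropy $2-\log2\pi$, and Fisher information $4\pi^2/3$. Its characteristic function is
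$$\kappa(x)=\int\beta(t)e^{itx}dt=\frac{x}{2\sinh(x/2)}=\int g_0(v)g_0(v+x)\,dv,\tag{4}$$
where $g_0(v)=1/(2\cosh(v/2))$. The last equality holds because $g_0$ has Fourier transform $\pi/\cosh\pi t$.

Averaging does not change $\operatorname{Tr}\rho\log\sigma$. Hence
$$D(\rho\|\sigma)-D(\bar\rho\|\sigma)=S(\bar\rho)-S(\rho),\tag{5}$$
which is the Holevo information of the ensemble $\{\beta(t),\rho_t\}$. The quantity to be controlled is
$$\Delta(\rho,\sigma):=D_M(\rho\|\sigma)-D(\bar\rho\|\sigma)=D_M(\rho\|\sigma)+\operatorname{Tr}\rho\log\sigma+S(\bar\rho).\tag{6}$$
The average in Eq. (6) is always taken with respect to the second argument of $\Delta$.

## III. Donsker–Varadhan Representation and the Modular Average

### A. Reduction to a Lattice

We first move the spectrum of $L$ to a lattice.

**Lemma 1 (Rounding).** *Let $h>0$, $\xi\in[0,1)$, and $N=\lfloor L/h+\xi\rfloor$. Then*
$$\left|\Delta(\rho,\sigma)-\Delta(\rho,e^{-hN})\right|\le1.3\,h .$$
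*The difference is zero if $\rho$ commutes with $\sigma^{2\pi i/h}$.*

*Proof.* This is shown in Appendix A. ∎

Suppose now that $\sigma=e^{-hN}$, where $N=\sum_{j\in\mathbb Z}jP_j$ is a spectral decomposition. We call $(\rho,\sigma)$ a *lattice pair with spacing $h$*. Define
$$\mathcal P\rho=\sum_jP_j\rho P_j,\qquad R_j=\rho^{1/2}P_j\rho^{1/2}.$$
We regard the $R_j$ as operators on $\mathcal K=\operatorname{supp}\rho$, and they sum to $\rho$. Since $R_j$ and $P_j\rho P_j$ have the same nonzero eigenvalues,
$$D(\mathcal P\rho\|\sigma)=\sum_j\operatorname{Tr}R_j\log R_j+h\sum_jj\operatorname{Tr}R_j.\tag{7}$$
Measuring in a common eigenbasis of $\mathcal P\rho$ and $N$ attains this value. Therefore
$$G:=D_M(\rho\|\sigma)-D(\mathcal P\rho\|\sigma)\ge0.$$

If $t$ has density $\beta$, then $ht$ modulo $2\pi$ has density $p(\theta)/2\pi$, where $p$ is given below. We also define its relative entropy $\gamma(h)$ to the uniform density:
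$$p(\theta)=\sum_{m\in\mathbb Z}\kappa(mh)e^{im\theta},\qquad \gamma(h)=\int_0^{2\pi}p\log p\,\frac{d\theta}{2\pi}.$$
The states $\bar\rho$ and $\mathcal P\rho$ are the averages of $e^{-i\theta N}\rho e^{i\theta N}$ over $p/2\pi$ and over the uniform density, respectively. Since $\mathcal P\bar\rho=\mathcal P\rho$, we have $D(\bar\rho\|\mathcal P\rho)=S(\mathcal P\rho)-S(\bar\rho)$. This identity and data processing give
$$\Delta=G-D(\bar\rho\|\mathcal P\rho),\qquad 0\le D(\bar\rho\|\mathcal P\rho)\le\gamma(h).\tag{8}$$

### B. An Upper Bound for Every Measurement

The upper bound on $G$ uses two auxiliary objects.

An *$\eta$-majorant* is a sequence $(\tilde R_j)_{j\in\mathbb Z}$ of positive definite operators on $\mathcal K$ such that
$$R_j\le\tilde R_j,\qquad e^{-\eta}\tilde R_j\le\tilde R_{j+1}\le e^{\eta}\tilde R_j .$$
Its *mass* is $\mu=\sum_j\operatorname{Tr}\tilde R_j$. Operator monotonicity gives
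$$\|\log\tilde R_j-\log\tilde R_k\|\le\eta|j-k|.\tag{9}$$

A *filter* is a real sequence $(u_m)_{m\in\mathbb Z}$ such that
$$\sum_mu_m=1,\qquad\sum_mu_mu_{m+l}=\mathbf 1_{l=0},\qquad\sum_m|u_m|e^{(1/2+\delta)h|m|}<\infty$$
for some $\delta\in(0,\frac14]$. We associate with it the functions
$$U(z)=\sum_mu_me^{mhz},\qquad b(t)=\beta(t)\,U(\tfrac12+it)\,U(\tfrac12-it).$$

**Lemma 2.** *For a lattice pair, a filter, and an $\eta$-majorant with $\eta<h$,*
$$G\le\log\mu-U'(0)+\log\|M\|,\tag{10}$$
*where $M$ is the Hermitian block matrix, indexed by the spectrum of $N$, with*
$$M_{jk}=\int b(t)\,e^{ith(j-k)}\,\tilde R_j^{\,it}\tilde R_k^{-it}\,dt.$$
*Moreover,*
$$\|M_{jk}\|\le e^{-\delta(h-\eta)|j-k|}\int|b(t-i\delta)|\,dt.\tag{11}$$

*Proof.* We bound the logarithm by quadratic forms, in the manner of Kosaki [19]. For $\omega>0$,
$$\log\omega=\int_{\mathbb R}\left[\frac{\omega}{\omega+e^w}-\mathbf 1_{w<0}\right]dw.$$
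Completing the square shows that every operator $X$ from $\mathcal K$ to the system satisfies
$$\operatorname{Tr}\rho\frac{\omega}{\omega+e^w}\le\|\rho^{1/2}-X\|_2^2+e^{-w}\operatorname{Tr}X^\dagger\omega X.\tag{12}$$
Put $\Omega_j=e^{hj}\tilde R_j$ and choose
$$X_w=\sum_jP_j\rho^{1/2}\,y(\log\Omega_j-w),\qquad y(v)=\sum_m\frac{u_m}{1+e^{v-mh}}.$$
Then $\|\rho^{1/2}-X_w\|_2^2=\sum_j\operatorname{Tr}R_j\,[1-y(\log\Omega_j-w)]^2$. Subtracting $\mathbf 1_{w<0}$ in Eq. (12) and integrating gives
$$\operatorname{Tr}\rho\log\omega\le\sum_j\operatorname{Tr}R_j\log\Omega_j+c+\operatorname{Tr}\omega\Gamma,\tag{13}$$
where
$$c=\int\left[(1-y(v))^2-\mathbf 1_{v>0}\right]dv,\qquad\Gamma=\int e^{-w}X_wX_w^\dagger\,dw.$$

To compute $c$, write $1-y(v)=\sum_mu_m\,\zeta(v-mh)$ with $\zeta(v)=e^v/(1+e^v)$. By translation,
$$\int\left[\zeta(v-x)\zeta(v-x')-\mathbf 1_{v>0}\right]dv=f(x-x')-\frac{x+x'}2$$
for a function $f$ of at most linear growth. Its value at zero is $f(0)=-\int\zeta(1-\zeta)=-1$. The two filter identities now give
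$$c=f(0)-h\sum_m mu_m=-1-U'(0).$$

To bound $\Gamma$, let $g(v)=e^{v/2}y(v)=\sum_mu_me^{mh/2}g_0(v-mh)$. Then
$$\sigma^{-1/2}e^{-w/2}X_w=\sum_jC_j\,g(\log\Omega_j-w),\qquad C_j=P_j\rho^{1/2}\tilde R_j^{-1/2}.$$
The $C_j$ are contractions because $R_j\le\tilde R_j$, and their ranges are orthogonal. Equation (4) gives
$$\int g(x-w)g(x'-w)\,dw=\int b(t)e^{it(x-x')}dt.$$
Inserting the spectral decompositions of $\Omega_j$ and $\Omega_k$, we obtain
$$\sigma^{-1/2}\Gamma\sigma^{-1/2}=\sum_{j,k}C_jM_{jk}C_k^\dagger\le\|M\|.$$

The functional in Eq. (3) is invariant under scaling of $\omega$, so we may assume $\operatorname{Tr}\sigma\omega=1/\|M\|$. Then $\operatorname{Tr}\omega\Gamma\le1$, and Eq. (13) yields
$$D_M(\rho\|\sigma)\le\sum_j\operatorname{Tr}R_j\log\Omega_j-U'(0)+\log\|M\|.$$
Subtract Eq. (7). Klein's inequality gives $\sum_j\operatorname{Tr}R_j(\log\tilde R_j-\log R_j)\le\log\mu$, which proves Eq. (10).

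For Eq. (11), it suffices to take $j\le k$. Then $\Omega_j\le e^{-(h-\eta)(k-j)}\Omega_k$, so operator monotonicity of $x^{2\delta}$ gives
$$\|\Omega_j^{\delta}\Omega_k^{-\delta}\|\le e^{-\delta(h-\eta)(k-j)}.$$
Now shift $t$ to $t-i\delta$ in $M_{jk}=\int b(t)\Omega_j^{it}\Omega_k^{-it}dt$. This is allowed because $b$ is analytic inside the strip, continuous up to its boundary, and exponentially decaying. ∎

The trivial filter already gives a bound independent of the dimension.

**Theorem 3 (Dimension-Free Approximation).** *For all finite-dimensional states with $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$,*
$$\left|D_M(\rho\|\sigma)-D(\bar\rho\|\sigma)\right|\le6.$$

*Proof.* First consider a lattice pair with $h=1$. Take $U=1$, $\delta=\frac14$, and
$$\tilde R_j=\sum_ke^{-|j-k|/2}R_k.$$
This is a $\frac12$-majorant of mass $\coth\frac14$. Since $|\beta(t-i/4)|=\pi/\cosh2\pi t$ has integral $\pi/2$, Eq. (11) and the row-sum bound give $\|M\|\le\frac\pi2\coth\frac1{16}$. Thus
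$$0\le G\le\log\left(\tfrac\pi2\coth\tfrac14\,\coth\tfrac1{16}\right)<4.7 .$$
Also $\gamma(1)\le\log\sum_m\kappa(m)\le\log(1+\pi^2)<2.4$, because $\kappa$ decreases in $|x|$ and $\int\kappa=\pi^2$. By Eq. (8), $|\Delta|<4.7$. For a general pair, Lemma 1 adds at most $1.3$. ∎

### C. An Asymptotically Optimal Measurement

We next choose a filter for which Lemma 2 becomes tight. The construction is a spectral factorization of Szegő–Wiener–Hopf type.

**Lemma 4.** *For every $h>0$ there are a filter and a number $Q>0$ such that*
$$|U(\tfrac12+it)|^2\,p(ht)=Q,\qquad\sum_mu_m^2e^{-mh}=\frac1Q,\qquad\log Q-U'(0)=\gamma(h).$$

*Proof.* The function $p$ is even, strictly positive, and real analytic. Hence $\log p(\theta)=a_0+\sum_{m\ge1}a_m\cos m\theta$ with exponentially decaying real coefficients. Set
$$Q=e^{a_0},\qquad U(z)=\exp\left(-\sum_{m\ge1}a_m\frac{\sinh mhz}{2\sinh(mh/2)}\right).$$
This function is analytic on a strip wider than $|\operatorname{Re}z|\le\frac12$, has period $2\pi i/h$, and is real on the real axis. Its Laurent coefficients $u_m$ in the variable $e^{hz}$ are therefore real and have the required decay. Since $U(0)=1$ and $|U(it)|=1$, they form a filter.

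Taking real parts in the exponent gives
$$|U(\pm\tfrac12+it)|^2=\left(Q/p(ht)\right)^{\pm1}.$$
The upper sign is the first identity. The lower sign, averaged over a period, gives the second by Parseval's identity. Finally,
$$\log Q-U'(0)=a_0+\sum_{m\ge1}a_m\kappa(mh)=\int_0^{2\pi} p\log p\,\frac{d\theta}{2\pi}.\qquad∎$$

**Proposition 1 (Slowly Varying Pairs).** *Fix $h>0$. For a lattice pair with spacing $h$, let $\varepsilon=\sum_j\|R_{j+1}-R_j\|_1$. As $\varepsilon\to0$,*
$$G\to\gamma(h)\qquad\text{and}\qquad\Delta\to0,$$
*uniformly over the pair and its dimension.*

*Proof.* We use the filter of Lemma 4. Implied constants depend only on $h$.

*Step 1: a majorant of mass close to one.* Let $\eta=\varepsilon^{1/4}$ and
$$R_j^\circ=\tanh(\eta/2)\sum_me^{-\eta|m|}R_{j+m},\qquad\tilde R_j=R_j^\circ+\sum_me^{-\eta|m|}\,\left|R_{j+m}-R^\circ_{j+m}\right|.$$
The weights defining $R^\circ$ sum to one, so $\sum_j\|R_j-R_j^\circ\|_1=O(\varepsilon/\eta)$. Thus $\tilde R$ is an $\eta$-majorant of mass $\mu=1+O(\varepsilon/\eta^2)=1+O(\sqrt\varepsilon)$.

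*Step 2: the upper bound on $G$.* By Eq. (9), $\|\tilde R_j^{\,it}\tilde R_k^{-it}-1\|\le\eta|t||j-k|$. By Lemma 4, for every integer $l$,
$$\int b(t)e^{ithl}dt=\int_0^{2\pi}p(\theta)\,|U(\tfrac12+i\theta/h)|^2e^{il\theta}\frac{d\theta}{2\pi}=Q\,\mathbf 1_{l=0}.$$
Hence $\|M_{jk}-Q\mathbf 1_{j=k}\|=O(\eta|j-k|)$. Together with the exponential decay in Eq. (11), this gives $\|M-Q\|\to0$. Lemma 2 now yields
$$G\le\log Q-U'(0)+o(1)=\gamma(h)+o(1).$$

*Step 3: the lower bound on $G$.* The subspace $\bigoplus_j\operatorname{ran}(P_j\rho^{1/2})$ contains $\operatorname{supp}\rho$ and is invariant under $N$. The polar decompositions of the $P_j\rho^{1/2}$ embed it isometrically in $\ell^2(\mathbb Z)\otimes\mathcal K$. Under this embedding, $N$ becomes the position operator and $\rho$ becomes $\Psi\Psi^\dagger$, where
$$\Psi=\sum_j|j\rangle\otimes R_j^{1/2}.$$
The restriction of $\sigma$ becomes an operator bounded above by $e^{-hN}$. Every measurement on the larger space induces one on the system, with an extra outcome for the complement of the subspace.

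We view $\Psi$ as a unit vector in the Hilbert space of square-summable sequences of matrices. Let $W$ be the shift, $(W\Psi)_k=\Psi_{k+1}$. The Powers–Størmer inequality gives
$$\|W\Psi-\Psi\|^2\le\varepsilon.\tag{14}$$
The operator $V=\sum_mu_mW^m$ is unitary, and the vectors $v_k=\sum_mu_m|k+m\rangle$ form an orthonormal basis of $\ell^2(\mathbb Z)$. Each block $(V\Psi)_k$ is Hermitian. Put $R'_k=(V\Psi)_k^2$.

Measure in the basis $(v_k)$ and then, on outcome $k$, in an eigenbasis of $R_k'$. Under $\rho$, the outcome probabilities are the eigenvalues of the $R_k'$. Under $\sigma$, each outcome with first label $k$ has weight at most
$$\sum_mu_m^2e^{-h(k+m)}=e^{-hk}/Q.$$
Therefore
$$D_M(\rho\|\sigma)\ge\sum_k\operatorname{Tr}R_k'\log R_k'+h\sum_kk\operatorname{Tr}R_k'+\log Q.\tag{15}$$
All sums here and below converge because $\Psi$ has finite support and $u_m$ decays exponentially.

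For the first sum in Eq. (15), define $(\Lambda\Phi)_k=\Phi_k\log\tilde R_k$ on sequences $\Phi$. By Eq. (9), $\|[\Lambda,V]\|\le\eta\sum_m|mu_m|$. Klein's inequality and $R_k\le\tilde R_k$ then give
$$\begin{aligned}\sum_k\operatorname{Tr}R_k'\log R_k'&\ge\langle V\Psi,\Lambda V\Psi\rangle-\log\mu\\&\ge\langle\Psi,\Lambda\Psi\rangle-o(1)\ \ge\ \sum_k\operatorname{Tr}R_k\log R_k-o(1).\end{aligned}$$
For the second sum, use $[N,W^m]=-mW^m$, Eq. (14), and $\sum_mu_m=1$:
$$h\sum_kk\left(\operatorname{Tr}R_k'-\operatorname{Tr}R_k\right)=-h\sum_mmu_m\langle V\Psi,W^m\Psi\rangle=-U'(0)+O(\sqrt\varepsilon).$$
Subtracting Eq. (7) from Eq. (15) proves $G\ge\gamma(h)-o(1)$.

*Step 4: the limit of $\Delta$.* Measure the phase $\theta$ of the shift $W$. Under $\mathcal P\rho$, the outcome is uniform. Under $\rho$, it satisfies $\mathbb E|e^{i\theta}-1|^2\le\varepsilon$ by Eq. (14). Under $\bar\rho$, its density is the convolution of this last law with $p/2\pi$, and so converges uniformly to $p/2\pi$. Data processing gives $D(\bar\rho\|\mathcal P\rho)\ge\gamma(h)-o(1)$. Equation (8) now implies $\Delta\to0$. ∎

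The hypothesis of Proposition 1 can be met whenever the time $t$ can be read from the state. For $T\in(0,\infty]$, let $\mathbb T=\mathbb R/T\mathbb Z$, with $\mathbb T=\mathbb R$ if $T=\infty$.

**Theorem 5 (Asymptotic Equality).** *Let $(\rho_n,\sigma_n)$ be any sequence of finite-dimensional pairs with $\sigma_n>0$, and fix $T\in(0,\infty]$. If $T<\infty$, assume that $\rho_n$ commutes with $\sigma_n^{iT}$. Suppose there are measurements with outcomes $\hat t_n\in\mathbb T$ such that, for every real $t$, the outcome on $\sigma_n^{it}\rho_n\sigma_n^{-it}$ converges in probability to $t$ in $\mathbb T$. Then*
$$D_M(\rho_n\|\sigma_n)-D(\bar\rho_n\|\sigma_n)\to0.$$

*Proof.* Take $h=2\pi/T$ if $T<\infty$, and any $h>0$ otherwise. We suppress the index $n$ on operators. Let $E$ be the contraction obtained by integrating $e^{ih\hat t}$ against the measurement. For every $t$,
$$e_n(t):=\|(E-e^{iht})e^{-itL}\rho^{1/2}\|_2^2\le2-2\operatorname{Re}\left(e^{-iht}\operatorname{Tr}\rho_tE\right)\to0.$$

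Let $N=\lfloor L/h+\xi\rfloor$. Expand the periodic function $x\mapsto e^{i\theta(x-\lfloor x\rfloor)}$ as $\sum_mc_m(\theta)e^{-2\pi imx}$, where $\sum_m|c_m(\theta)|^2=1$. Then, in $L^2(d\xi)$,
$$e^{-i\theta N}=\sum_mc_m(\theta)\,e^{-i(\theta+2\pi m)(L/h+\xi)}.$$
Parseval's identity gives
$$\int_0^1\|(E-e^{i\theta})e^{-i\theta N}\rho^{1/2}\|_2^2\,d\xi=\sum_m|c_m(\theta)|^2\,e_n\!\left(\frac{\theta+2\pi m}h\right).$$
The average of the right side over $\theta\in[0,2\pi]$ tends to zero by dominated convergence. We can therefore choose offsets $\xi=\xi_n$ for which the $\theta$-average of the integrand on the left tends to zero. For these offsets, the contraction
$$E_1=\int_0^{2\pi}e^{-i\theta}e^{i\theta N}Ee^{-i\theta N}\frac{d\theta}{2\pi}=\sum_jP_{j+1}EP_j$$
satisfies $d_n:=\|E_1\rho^{1/2}-\rho^{1/2}\|_2\to0$.

Put $R''_{j+1}=\rho^{1/2}E_1^\dagger P_{j+1}E_1\rho^{1/2}$. Then $R''_{j+1}\le R_j$, so
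$$\sum_j\|R_j-R''_{j+1}\|_1=1-\|E_1\rho^{1/2}\|_2^2\le2d_n.$$
The Cauchy–Schwarz inequality also gives $\sum_j\|R''_{j+1}-R_{j+1}\|_1\le2d_n$. Hence $\varepsilon\le4d_n\to0$, and Proposition 1 shows that $\Delta(\rho_n,e^{-hN})\to0$.

If $T<\infty$, the rounding is exact by Lemma 1. If $T=\infty$, Lemma 1 gives $\limsup_n|\Delta(\rho_n,\sigma_n)|\le1.3h$, and $h$ is arbitrary. ∎

## IV. Exact Loss on Many Copies

Fix noncommuting states $\rho$ and $\sigma$. The derivative $\dot\rho=-i[L,\rho]$ is nonzero, so $\{t:\rho_t=\rho\}$ is a proper closed subgroup of $\mathbb R$. Let $T$ be its least positive element, with $T=\infty$ if there is none. Let $H_T$ be the differential entropy of $t$ in $\mathbb T$ when $t$ has density $\beta$. Explicitly,
$$H_T=\log T-\gamma(2\pi/T)\quad(T<\infty),\qquad H_\infty=2-\log2\pi.\tag{16}$$

Write $\rho=\sum_i\lambda_i|i\rangle\langle i|$. For $0<s<1$, define
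$$I_s=\sum_{\lambda_i\ne\lambda_j}\frac{(\lambda_i-\lambda_j)^2\,|\langle i|\log\sigma|j\rangle|^2}{s\lambda_i+(1-s)\lambda_j},\qquad J=\exp\int_0^1\log I_s\,ds.\tag{17}$$
The $I_s$ are monotone quantum Fisher informations [20] of the family $\rho_t$. They satisfy $\|\dot\rho\|_2^2\le I_s=O(1/(s(1-s)))$, so $0<J<\infty$.

The tensor powers satisfy the hypothesis of Theorem 5. Indeed, perform tomography and return the nearest point of the arc $\{\rho_t:|t|\le a\}$. By compactness, this estimates $t\in\mathbb T$ consistently and uniformly on the arc. Letting $a$ grow sufficiently slowly with $n$ gives estimators $\hat t_n$ that are uniformly consistent on every bounded interval.

It remains to evaluate the Holevo information in Eq. (5). We begin at the time scale $n^{-1/2}$. For a state $\tau$, write $\tau^{(v)}=\mathbb E\,\tau_Z$, where $Z$ is a centered Gaussian of variance $v$. On $n$ copies, the evolution is that of $\sigma^{\otimes n}$.

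**Lemma 6 (Gaussian Time Noise).** *Let $\bar\rho_n=\int\beta(t)\rho_t^{\otimes n}dt$. For all $v>0$,*
$$0\le S(\bar\rho_n^{(v)})-S(\bar\rho_n)\le2\pi^2v/3.$$
*For every fixed $a>0$,*
$$S\big((\rho^{\otimes n})^{(a/n)}\big)-nS(\rho)\to\frac12\int_0^1\log(1+aI_s)\,ds.$$

*Proof.* This is shown in Appendix B. ∎

**Proposition 2 (Information About the Time).** *For fixed noncommuting $\rho$ and $\sigma$,*
$$S(\bar\rho_n)-nS(\rho)=\frac12\log\frac{nJ}{2\pi e}+H_T+o(1).$$

*Proof.* Fix $a>0$. Draw $t$ from $\beta$ and an independent centered Gaussian $Z$ of variance $a/n$. Prepare a register $\mathsf Q$ in the state $\rho_{t+Z}^{\otimes n}$, and regard times as elements of $\mathbb T$. The two averages commute, so
$$I(t:\mathsf Q)=S(\bar\rho_n^{(a/n)})-S\big((\rho^{\otimes n})^{(a/n)}\big).$$
By Lemma 6,
$$S(\bar\rho_n)-nS(\rho)=I(t:\mathsf Q)+\frac12\int_0^1\log(1+aI_s)\,ds+o(1).\tag{18}$$
Write $H$ for Shannon or differential entropy, as appropriate. Data processing gives
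$$I(t:\mathsf Q)\le H(t+Z)-H(Z)=H_T-\frac12\log\frac{2\pi ea}n+o(1).\tag{19}$$

For the reverse bound, let $m(t)=\operatorname{Tr}\rho_t\dot\rho$, so that $m'(0)=\|\dot\rho\|_2^2>0$. Choose $\ell>0$ such that $m'\ge m'(0)/2$ on $[-2\ell,2\ell]$. Partition $\mathbb T$ into equal intervals of length at most $\ell$, and let $\mathsf c$ be the interval containing $t$. Then $H(\mathsf c)<\infty$ and
$$I(t:\mathsf Q)=I(\mathsf c:\mathsf Q)+I(t:\mathsf Q\,|\,\mathsf c).$$
The pair $(\mathsf c,\hat t_n)$ converges in distribution to $(\mathsf c,t)$. Lower semicontinuity of classical mutual information therefore gives $I(\mathsf c:\mathsf Q)\ge H(\mathsf c)-o(1)$.

Given $\mathsf c$, undo the evolution up to the center of the interval, so that $|t|\le\ell$. Measure the observable $\dot\rho$ on every copy. Let $\tilde t\in[-2\ell,2\ell]$ be the point at which $m$ is closest to the sample mean.

When $|Z|\le\ell$, the root mean square of $\tilde t-t-Z$ is $O(n^{-1/2})$, with a constant independent of $a$. The event $|Z|>\ell$ has probability exponentially small in $n$. Thus, for large $n$,
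$$\mathbb E(\tilde t-t)^2\le(\sqrt a+C)^2/n,$$
where $C$ does not depend on $a$. Since a Gaussian maximizes entropy at a given second moment,
$$I(t:\mathsf Q\,|\,\mathsf c)\ge H(t\,|\,\mathsf c)-\frac12\log\frac{2\pi e(\sqrt a+C)^2}n.$$

As $H(\mathsf c)+H(t\,|\,\mathsf c)=H_T$, the bound in Eq. (19) is tight up to $\log(1+C/\sqrt a)+o(1)$. Equation (18) then gives
$$\limsup_{n\to\infty}\left|S(\bar\rho_n)-nS(\rho)-H_T-\frac12\log\frac n{2\pi e}-\frac12\int_0^1\log\left(I_s+\frac1a\right)ds\right|\le\log\left(1+\frac C{\sqrt a}\right).$$
Letting $a\to\infty$ completes the argument. ∎

**Theorem 7 (Exact Loss).** *Let $\rho$ and $\sigma$ be fixed finite-dimensional states with $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$ and $\rho\sigma\ne\sigma\rho$. With $H_T$ and $J$ as in Eqs. (16) and (17),*
$$D_M(\rho^{\otimes n}\|\sigma^{\otimes n})=nD(\rho\|\sigma)-\frac12\log\frac{nJ}{2\pi e}-H_T+o(1).$$

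*Proof.* By Theorem 5, the left side equals $D(\bar\rho_n\|\sigma^{\otimes n})+o(1)$. Apply Eq. (5) and Proposition 2. ∎

Commuting states have no loss for any $n$, so this accounts for every pair with finite relative entropy. When $T=\infty$, the loss is
$$\frac12\log(nJ)-\frac32\log\frac{2\pi}e+o(1).$$

Once the time can be read from an auxiliary system, adding one more system causes asymptotically no further loss. This use of a clock is related to coherence catalysis [21]. Let $\psi$ be the projector onto $(|1\rangle+|2\rangle+|3\rangle)/\sqrt3$, let $\nu=\operatorname{diag}(1,2,3)/6$, and set $c_k=D_M(\psi^{\otimes k}\|\nu^{\otimes k})$.

**Theorem 8 (Donsker–Varadhan Formula with a Clock).** *For all finite-dimensional states with $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$,*
$$D(\rho\|\sigma)=\lim_{k\to\infty}\left[\sup_{F=F^\dagger}\left\{\operatorname{Tr}(\rho\otimes\psi^{\otimes k})F-\log\operatorname{Tr}(\sigma\otimes\nu^{\otimes k})e^F\right\}-c_k\right].$$

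*Proof.* Since $\log2/\log3$ is irrational, the orbit $\psi_t=\nu^{it}\psi\nu^{-it}$ has no period. The clock therefore supplies consistent estimators $\hat t_k\in\mathbb R$. Theorem 5 with $T=\infty$ applies both to the clock alone and to the joint pair.

Consequently the bracket equals $-S(X|C)-\operatorname{Tr}\rho\log\sigma+o(1)$. Here $S(X|C)$ is the conditional entropy of the system given the clock in the state $\int\beta(t)\,\rho_t\otimes\psi_t^{\otimes k}dt$.

Concavity of conditional entropy gives $S(X|C)\ge S(\rho)$. For the other direction, measure $\hat t_k$, undo the estimated evolution of the system, and discard the outcome. This gives
$$S(X|C)\le S\left(\mathbb E\,\rho_{t-\hat t_k}\right)\to S(\rho).\qquad∎$$

## V. Examples

### A. Quantum Mutual Information

Take $\rho=\rho^{AB}$ and $\sigma=\rho^A\otimes\rho^B$, for which the support condition always holds. Theorem 8 then represents $I(A:B)$ by a functional in which the two states enter only through expectation values.

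Without the clock, let $\mathcal I_n$ be the value of Eq. (1) on $n$ copies. If $\rho^{AB}$ commutes with $\rho^A\otimes\rho^B$, then $\mathcal I_n=nI(A:B)$. Otherwise, Theorem 7 shows that $\mathcal I_n/n$ underestimates $I(A:B)$ by $(\log n)/(2n)+O(1/n)$. Since $\mathcal I_n$ is a supremum over all observables, no choice of network reduces this bias.

For pure $\rho$, Eq. (17) gives $I_s=\mathcal V/(s(1-s))$ and $J=e^2\mathcal V$, where $\mathcal V$ is the variance of $\log\sigma$ in $\rho$. Suppose $\rho^{AB}$ is pure with nonzero Schmidt probabilities $q_i$. Then $\mathcal V=4\mathcal V_E$, where $\mathcal V_E=\sum_iq_i(\log q_i)^2-S(\rho^A)^2$. If the numbers $\log(q_i/q_j)$ generate a dense subgroup of $\mathbb R$, then $T=\infty$ and
$$\mathcal I_n=2nS(\rho^A)-\frac12\log\frac{e^5\,n\mathcal V_E}{2\pi^3}+o(1).$$

### B. Qubits

Let $\sigma$ have eigenvalue ratio $e^h>1$. Let $\rho$ have Bloch radius $r>0$, at angle $\vartheta\in(0,\pi)$ to the axis of $\sigma$, and put $\lambda_\pm=(1\pm r)/2$. Then
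$$T=\frac{2\pi}h,\qquad I_s=\frac{r^2h^2\sin^2\vartheta}{4(\lambda_-+sr)(\lambda_+-sr)}.$$
The loss on $n$ copies is
$$\frac12\log\frac{\pi e\,nr^2\sin^2\vartheta}2+\frac{\lambda_-\log\lambda_--\lambda_+\log\lambda_+}r-\gamma(h)+o(1).$$
Here rounding preserves the eigenspaces of $\sigma^{\otimes n}$. Proposition 1 and the proof of Theorem 5 therefore show that the usual pinching measurement misses the optimum by $\gamma(h)+o(1)$, where $\gamma(h)>0$.

## VI. Conclusions

In finite dimensions, the part of the quantum relative entropy that the Donsker–Varadhan functional misses is, within 6 nats, the information that the state carries about its modular time. For tensor powers of a fixed noncommuting pair, the identification is asymptotically exact and determines the loss up to $o(1)$.

These results concern the values of variational problems. They do not bound the number of samples or training steps needed to approach those values, and we have not analyzed the circuit complexity of the optimal measurement. Other open questions are the best constant in Theorem 3, the rate of convergence in Theorem 7, and the corresponding expansions for measured Rényi divergences.

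## Appendix

### A. Proof of Lemma 1

Put $\sigma'=e^{-hN}$ and $B=L-hN$. Then $\sigma=\sigma'e^{-B}$, the factors commute, and the spectrum of $B$ lies in an interval $[x,x+h]$. By Eq. (3), $D_M(\rho\|\sigma)-D_M(\rho\|\sigma')$ lies in this interval, as does $\operatorname{Tr}\rho B$. Hence the sum of the first two terms in the last expression of Eq. (6) changes by at most $h$.

For the entropy term, we use an estimate in the spirit of small incremental mixing [22]. By continuity we may assume $\rho>0$. For $r\in[0,1]$, define
$$\varrho_t=e^{-it(hN+rB)}\rho\,e^{it(hN+rB)},\qquad\tau=\int\beta(t)\varrho_t\,dt,\qquad\tau_1=\int t\beta(t)\varrho_t\,dt.$$
Then $d\tau/dr=-i[B,\tau_1]$. A commutator is traceless, so we may center $B$ to obtain
$$\left|\frac{dS(\tau)}{dr}\right|=\left|\operatorname{Tr}B[\tau_1,\log\tau]\right|\le\frac h2\,\|[\log\tau,\tau_1]\|_1.$$

Let $Y=\tau^{-1/2}\tau_1\tau^{-1/2}$. Work in an eigenbasis of $\tau$ with eigenvalues $\alpha_i$, and put $x_{ij}=\log(\alpha_i/\alpha_j)$. Then
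$$[\log\tau,\tau_1]_{ij}=\frac{x_{ij}}{\cosh(x_{ij}/2)}\cdot\frac{(\tau Y+Y\tau)_{ij}}2.$$
We have $x/\cosh(x/2)=i\int(\operatorname{sech}\pi t)'\,e^{itx}dt$ and $\int|(\operatorname{sech}\pi t)'|\,dt=2$. The multiplier is thus a combination of unitary conjugations with total weight 2, and
$$\|[\log\tau,\tau_1]\|_1\le2\|\tau Y\|_1\le2\left(\operatorname{Tr}\tau Y^2\right)^{1/2}.$$

The operator $Y$ is the first moment of the measurement $\beta(t)\tau^{-1/2}\varrho_t\tau^{-1/2}dt$. Its square is at most the second moment, so $\operatorname{Tr}\tau Y^2\le\int t^2\beta(t)\,dt=1/12$. The entropy therefore changes by at most $h/\sqrt{12}$ between $r=0$ and $r=1$. The total change is at most $(1+1/\sqrt{12})h<1.3h$.

Suppose now that $\rho$ commutes with $\sigma^{2\pi i/h}$. Since $B$ is a function of this unitary, it commutes with $\rho$, and the two modular averages coincide. By operator concavity of the logarithm, pinching $\omega$ by the eigenspaces of $B$ does not decrease the functional in Eq. (3), for either $\sigma$ or $\sigma'$. On such pinched operators, the substitution $\omega\mapsto\omega e^B$ gives
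$$D_M(\rho\|\sigma)=D_M(\rho\|\sigma')+\operatorname{Tr}\rho B.$$
Thus $\Delta$ is unchanged. ∎

### B. Proof of Lemma 6

We use a de Bruijn identity and a Stam inequality, following the method of König and Smith [23], and apply the latter separately for each $s$. For a state $\tau$ with eigenvalues $\alpha_i$, let
$$\|X\|_{s,\tau}^2=s\operatorname{Tr}\tau XX^\dagger+(1-s)\operatorname{Tr}\tau X^\dagger X$$
and
$$q_s(Y,\tau)=\sup_X\left\{2\operatorname{Re}\operatorname{Tr}X^\dagger Y-\|X\|_{s,\tau}^2\right\}=\sum_{i,j}\frac{|Y_{ij}|^2}{s\alpha_i+(1-s)\alpha_j},\tag{20}$$
with $0/0=0$. As a supremum of linear functions, $q_s$ is jointly convex. Write $\dot\tau=-i[L,\tau]$ and $I_s(\tau)=q_s(\dot\tau,\tau)$. Since $\dot\tau$ has zero diagonal in an eigenbasis of $\tau$,
$$q_s(x\dot\tau+y\tau,\tau)=x^2I_s(\tau)+y^2\qquad(x,y\in\mathbb R).\tag{21}$$

For $v>0$, the support of $\tau^{(v)}$ is invariant under $L$ and independent of $v$. Moreover, $\partial_v\tau^{(v)}=-\frac12[L,[L,\tau^{(v)}]]$. Let $\alpha_i$ now denote the eigenvalues of $\tau^{(v)}$ on its support. Then
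$$\frac d{dv}S(\tau^{(v)})=\frac12\sum_{i,j}|L_{ij}|^2(\alpha_i-\alpha_j)\log\frac{\alpha_i}{\alpha_j}=\frac12\int_0^1I_s(\tau^{(v)})\,ds.\tag{22}$$

By Gaussian integration by parts, the time derivative of $\tau^{(v)}$ equals both $\mathbb E\,\dot\tau_Z$ and $\mathbb E[(Z/v)\tau_Z]$. Combine these expressions with weights $x$ and $1-x$. Convexity and Eq. (21) give $I_s(\tau^{(v)})\le x^2I_s(\tau)+(1-x)^2/v$. Optimizing over $x$ yields
$$I_s(\tau^{(v)})\le\frac{I_s(\tau)}{1+vI_s(\tau)}.\tag{23}$$

Similarly, the time derivative of $\bar\rho_n$ is $-\int\beta'(t)\rho_t^{\otimes n}dt$, so $I_s(\bar\rho_n)\le\int(\beta')^2/\beta=4\pi^2/3$. Equations (22) and (23) prove the first assertion.

For the second assertion, fix $s$ and let $X$ solve $s\rho X+(1-s)X\rho=\dot\rho$. Then
$$\operatorname{Tr}\rho X=0,\qquad\operatorname{Tr}X^\dagger\dot\rho=\|X\|_{s,\rho}^2=I_s.$$
The sum $X_n$ of $X$ over the $n$ copies solves the corresponding equation for $\rho^{\otimes n}$. It follows that $I_s(\rho^{\otimes n})=nI_s$.

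Fix $w>0$ and set $\tau_n=(\rho^{\otimes n})^{(w/n)}$. Equation (23) gives
$$\frac1nI_s(\tau_n)\le\frac{I_s}{1+wI_s}.\tag{24}$$
For the reverse inequality, let $Z$ have variance $w/n$. Since $\operatorname{Tr}\rho_zX=zI_s+O(z^2)$,
$$\begin{aligned}\operatorname{Tr}X_n^\dagger\dot\tau_n&=n\,\mathbb E\operatorname{Tr}X^\dagger\dot\rho_Z=n\left(I_s+o(1)\right),\\\|X_n\|_{s,\tau_n}^2&=n\,\mathbb E\|X\|_{s,\rho_Z}^2+n(n-1)\,\mathbb E|\operatorname{Tr}\rho_ZX|^2=n\left(I_s+wI_s^2+o(1)\right).\end{aligned}$$
Inserting $X_n/(1+wI_s)$ in Eq. (20) shows that Eq. (24) becomes an equality as $n\to\infty$.

The right side of Eq. (24) is integrable over $(w,s)\in(0,a)\times(0,1)$. Integrating Eq. (22) and applying dominated convergence gives
$$S\big((\rho^{\otimes n})^{(a/n)}\big)-nS(\rho)\to\frac12\int_0^1\!\!\int_0^a\frac{I_s}{1+wI_s}\,dw\,ds=\frac12\int_0^1\log(1+aI_s)\,ds.\qquad∎$$
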